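# Minimax Regret of Personalized Multi-Objective Bandits with Proactive Conversational Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized multi-objective bandits, $N$ users share $K$ arms with $D$-dimensional rewards, and each user reveals a top-$m$ Plackett–Luce ranking of the objectives before being served. Cao, Shi and Shroff (2026) prove regret $O(ND^{3/2}\sqrt{KT\log T})$, a rate whose order does not improve with $m$. We determine the minimax regret. For a fixed preference range, menus fixed in advance, $1\le m\le D$ and $T\ge\max\{K/N,(D\log D/m)^2\}$, it is

$$\Theta\left(D\sqrt{KNT}+ND\sqrt{T\Big(1+\frac{\min\{D,\log K\}}{m}\Big)}\right),$$

with no hidden logarithms. Our algorithm also improves the earlier high-probability, user-specific bound, even for adaptive menus. Queries can lower regret by a factor $\sqrt D$ relative to every algorithm that ignores them. Finally, we show that the start-up cost in our bound is necessary up to a factor $D^{o(1)}$ when $K\ge D$.

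## 1 Introduction

A recommender that serves many users has two things to learn: how each item performs on several objectives, and how each user weighs those objectives. Preference-aware multi-objective multi-armed bandits (MO-MAB) model both (Cao et al., 2025). Cao et al. (2026) add *proactive queries*, in which users list the objectives they care about most. For preferences in $[0,B]^D$, their main theorem gives the algorithm MO-PQUCB a regret, for each user, of

$$O\Big(\big(\sqrt{D^3/m}+BD^{3/2}\sqrt K\big)\sqrt{T\log T}\Big).\tag{1}$$

This bound leaves the value of queries open. Its dominant term does not involve $m$, and it charges every user for exploring every arm. A separate sleeping-bandit algorithm for each user ignores the queries and already achieves $O(BD\sqrt{KT\log T})$ (Kleinberg et al., 2010).

We give upper and lower bounds that identify what queries are worth.

- **Algorithm.** MO-PQMOSS converts top-$m$ lists into a linear model with independent noise. It applies optimism to the single preference direction that lists cannot reveal, and it pools arm exploration across users.
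- **Theory.** We save a factor $\sqrt D$ in both terms of (1) and remove $\log T$. Summed over users, the factor $N\sqrt K$ becomes $N+\sqrt{KN}$ (Theorem 1).
- **Optimality.** We prove matching lower bounds in $N,K,D,m,T$, and in an explicit regime also in $B$ (Theorem 2, Corollary 1).
- **Short horizons.** We prove that queries take nearly $D/m$ rounds to become useful in the worst case (Theorem 3).

## 2 Related Work

The closest work is Cao et al. (2026). The model, the observation that rankings cannot identify an additive shift, and the plan of recovering that shift from utilities are theirs. Their algorithm also pools reward samples, although (1) shows no gain from pooling.

If the arm means were known, each user would face a linear bandit. For oblivious menus its regret is $BD^{3/2}\sqrt T$ up to logarithms (Li et al., 2019). Conversational bandits (Zhang et al., 2020; Wang et al., 2023) use key terms chosen by the learner and known arm features. Collaboration among users has been studied through shared arms (Blanchard and Goyal, 2025) and similar preferences (Huang et al., 2025). Here the features are unknown and the preferences are unrelated.

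We use several existing ideas:

- breaking rankings into pairs (Hajek et al., 2014; Saha and Gopalan, 2019);
- least squares on log-odds over a graph (Hendrickx et al., 2019);
- exponential clocks that make an estimator's error law parameter-free (Huber, 2017), and inverse sampling for log-odds (Mendo, 2024);
- the MOSS index and its peeling analysis (Audibert and Bubeck, 2009);
- moment matching for Poisson mixtures (Wu and Yang, 2016).

## 3 Problem Formulation

### 3.1 Preference-Aware MO-MAB

There are $N\ge1$ users, $K\ge2$ arms and $D\ge2$ objectives. In each round $t\in[T]$ the users are served one after another. User $n$ has a nonempty menu $\mathcal A_t^n\subseteq[K]$, from which the learner selects $a_{n,t}$. Menus are *oblivious* if they are fixed in advance. They are *adaptive* if they may depend on the instance and the whole past.

**Rewards and preferences.** Each pull of arm $i$ draws a fresh vector $r_{n,t}\in[0,1]^D$ from an unknown law with mean $\mu_i$. The user draws $c_{n,t}\in[0,B]^D$ from an unknown law with mean $\bar c_n$. We take $B\ge1$. The two draws are independent of each other and of the past. Coordinates within a vector may be dependent.

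**Utility.** The learner observes $r_{n,t}$ and $g_{n,t}=\langle c_{n,t},r_{n,t}\rangle$.

**Regret.** Let $a^*_{n,t}$ maximize $\langle\bar c_n,\mu_i\rangle$ over $\mathcal A_t^n$, with ties broken by index. Define

$$R^n(T)=\sum_{t=1}^T\langle\bar c_n,\mu_{a^*_{n,t}}-\mu_{a_{n,t}}\rangle,\qquad R(T)=\sum_{n=1}^NR^n(T).$$

### 3.2 Proactive Query Elicitation (QE)

Before being served, user $n$ lists $m_{n,t}\in\{0,\dots,D\}$ distinct objectives. Under the Plackett–Luce (PL) model, each entry is drawn from the objectives $d$ not yet listed, with probability proportional to $e^{\bar c_n(d)}$. Lists are drawn independently of the past, and their lengths are fixed in advance.

Write $M_{n,t}=\sum_{\tau\le t}m_{n,\tau}$. The queries have *rate* $m\in(0,D]$ if

$$mt-D\le M_{n,t}\le mt\qquad\text{for all }n,t.\tag{2}$$

This covers lists of constant length $m$ as well as occasional queries. Our upper bounds use only the left inequality, and our lower bounds only the right one.

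Throughout, $\ell=\min\{D,\log K\}$. The symbols $C$ and $\kappa$ denote positive absolute constants that may change from line to line.

## 4 Warm up: What QE Reveals about Arm Utilities

Fix a user and drop the index $n$. Write $\bar c=x+\theta\mathbf 1$, where $x\perp\mathbf 1$ and $\theta\in[0,B]$. The law of the lists depends only on $x$.

### 4.1 QE-Based Preference Estimator

Fix the multigraph on $[D]$ given by Lemma 3 in Appendix H. It has at most $2D$ edges, split into six matchings. Its incidence matrix $A$, defined by $(Av)_e=v_d-v_{d'}$ for $e=(d,d')$, satisfies $A^+A\bar c=x$ and $\|A^+\|\le\sqrt6$.

Each edge carries a clock that starts at zero. In every round, choose one of the six matchings uniformly at random. For each of its edges with at least one listed endpoint, advance the clock by an independent $\mathrm{Exp}(1)$ variable. Then record a win for the endpoint that was listed first.

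Set $k_t=\lfloor M_t/(36De^B)\rfloor$. Suppose $k_t\ge1$ and both endpoints of every edge have at least $k_t$ wins on that edge. Let $G_{e,d}$ be the clock reading of $e$ at the $k_t$-th win of $d$, and define

$$y_e=\log(G_{e,d'}/G_{e,d}),\qquad \hat x_t=A^+y.\tag{3}$$

Otherwise set $\hat x_t=0$.

**Lemma 1.** *For each $t$ with $k_t\ge1$, there are an event $\mathcal E_t$ and a random variable $X_t\ge0$ such that $\mathbb P(\mathcal E_t^c)\le8De^{-k_t/5}$, $\mathbb P(X_t>z)\le e^{-z}$ for all $z\ge0$, and on $\mathcal E_t$,*

$$\|\hat x_t-x\|_2\le\sqrt{12D},\qquad|\langle\hat x_t-x,\mu_i\rangle|\le C\|\mu_i\|_2\sqrt{\frac{\ell+X_t}{k_t}}\quad\text{for all }i\in[K].$$

The proof is in Appendix B.

> **Insight 1: Only arm directions matter.** An $\ell_2$ error bound followed by Cauchy–Schwarz pays for all $D$ directions. Independent, centered errors reduce this price to $\min\{D,\log K\}$.

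### 4.2 What Is Left for Utility Feedback?

Given $r_\tau$, the residual $g_\tau-\langle x,r_\tau\rangle$ has mean $\theta\|r_\tau\|_1$. Arms with large total reward are therefore informative about $\theta$. They are also the arms favored by an overestimate of $\theta$.

> **Insight 2: One-dimensional optimism suffices.** The cost of overestimating the shift is at most proportional to the total reward of the selected arm. That same quantity drives the reduction in uncertainty.

## 5 MO-PQMOSS: Learning with Queries and Bandit Feedback

The algorithm knows $N,K,D,B,T$, but it does not need $m$. It takes a confidence parameter $L\ge1$ and uses the width

$$\phi_H(w)=\sqrt{\frac{L+|\log(w/H)|}{w}}.$$

**Algorithm 1 (MO-PQMOSS).** For each round and each user:

1. *Query phase.* Receive the list and compute $\hat x_t$ by (3).
2. *Preference estimation.* Compute $\hat c_t$ by (4).
3. *Arm selection.* Pull an available arm that no user has pulled, if there is one. Otherwise use (5).
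4. *Update.* Observe $(r_t,g_t)$ and update the user's statistics and the shared arm statistics.

### 5.1 Optimistic Shift Estimator

Let $W_t=\sum_{\tau<t}\|r_\tau\|_1/D$, summed over this user's past rounds. If $k_t=0$ or $W_t<2(L+\log T)$, set $\theta_t^+=B$. Otherwise put $\alpha_t=\sqrt{t/(Dk_t)}$ and

$$\hat\theta_t=\mathrm{clip}_{[0,B]}\Big(\frac{1}{DW_t}\sum_{\tau<t}\big(g_\tau-\langle\hat x_t,r_\tau\rangle\big)\Big),$$

$$\beta_t=C_\star\Big((B+\alpha_t)\phi_T(W_t)+\alpha_t\sqrt{\ell/W_t}\Big),\qquad\theta_t^+=\min\{B,\hat\theta_t+\beta_t\}.$$

Here $C_\star$ is an absolute constant fixed in Appendix C. The preference estimate is

$$\hat c_t=\hat x_t+\theta_t^+\mathbf 1.\tag{4}$$

Call round $t$ *good* if $k_t\ge1$ and $\mathcal E_t$ holds. Let $\mathcal G$ be the set of good rounds. The user's *preference error* is

$$P^n=BD\,(T-|\mathcal G|)+\sum_{t\in\mathcal G}\langle\bar c-\hat c_t,\mu_{a_t^*}-\mu_{a_t}\rangle.$$

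We bound it in terms of

$$\Psi_L=\underbrace{BD\sqrt{LT}}_{\text{shift}}+\underbrace{D\sqrt{\frac{e^B(\ell+L)T}{m}}}_{\text{centered preference}}+\underbrace{\frac{Be^BD^2(L+\log D)}{m}}_{\text{start-up}}.$$

**Lemma 2.** *For adaptive menus and any arm selection rule, $\mathbb E(P^n-C\Psi_L)_+\le Ce^{-L}\Psi_L$.*

The proof is in Appendix C.

### 5.2 Pooled Index Policy

Let $N_i$ be the current number of pulls of arm $i$ by all users, and let $\hat r_i$ be the mean of those reward vectors. With $H=NT/K$, select

$$a_{n,t}\in\arg\max_{i\in\mathcal A_t^n}\big\{\langle\hat c_{n,t},\hat r_i\rangle+25BD\,\phi_H(N_i)\big\}.\tag{5}$$

### 5.3 Theoretical Guarantees

**Theorem 1 (Regret of MO-PQMOSS).** *Suppose the queries have rate $m$.*

*(i) For oblivious menus and $L=1$,*

$$\mathbb ER(T)\le C\left(BD\sqrt{KNT}+BDN\sqrt T+DN\sqrt{\frac{e^B\ell T}{m}}+\frac{NBe^BD^2\log D}{m}\right).$$

*(ii) For adaptive menus, $\rho\in(0,1)$ and $L=\log(2NK/\rho)$, with probability at least $1-\rho$, both*

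$$R(T)\le C\big(BD\sqrt{KNTL}+N\Psi_L\big)\qquad\text{and}\qquad\max_nR^n(T)\le C\big(BD\sqrt{KTL}+\Psi_L\big).$$

The proof is in Appendix D.

**Discussion.** In part (ii) we have $\ell\le L$. Each user's regret is therefore $O\big((BD\sqrt K+D\sqrt{e^B/m})\sqrt{TL}\big)$, plus a term independent of $T$. Compared with (1), both terms shrink by $\sqrt D$, and the logarithm depends on $NK/\rho$ instead of $T$. The query term in the proof of (1) carries a factor $e^{4B}$, which becomes $e^{B/2}$ here.

## 6 Limits of Learning with Proactive Queries

Fix the list lengths. Let $\mathfrak R$ be the infimum over algorithms of the supremum of $\mathbb ER(T)$ over reward laws, preference laws and oblivious menus. Both lower bounds below hold with every arm always available.

### 6.1 A General Lower Bound

Let $\Lambda=e^B$ if $D\ge8$ and every list has length at most $D/2$. Let $\Lambda=1$ otherwise. We allow $m=0$, meaning no queries, and read $1/0$ as $\infty$.

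**Theorem 2.** *If $M_{n,t}\le mt$ for all $n,t$, then*

$$\mathfrak R\ge\kappa\left(BD\min\{NT,\sqrt{KNT}\}+BDN\sqrt T+DN\sqrt{T\min\Big\{\frac{\Lambda\ell}{m},\,D,\,\sqrt K,\,T\Big\}}\right).$$

The proof is in Appendix E. The case $m=0$ is a bound of the familiar linear-bandit type, which we use only for comparison.

### 6.2 Is the Start-up Cost Necessary?

Lists measure the weights $e^{\bar c(d)}$, whereas utilities are linear in their logarithms. Until objectives have been mentioned repeatedly, the lists reveal only low moments of the weights.

**Theorem 3.** *If $K\ge D$, $m\ge1$ and $M_{n,t}\le mt$ for all $n,t$, then*

$$\mathfrak R\ge\kappa\,e^{-C\sqrt{\log D}}\,ND\min\{T,D/m\}.$$

The proof is in Appendix F.

### 6.3 Minimax Rates

**Corollary 1.** *Suppose the queries have rate $m$.*

*(a) If $m\ge1$ and $T\ge\max\{K/N,(D\log D/m)^2\}$, then, with constants depending only on $B$,*

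$$\mathfrak R\asymp D\sqrt{KNT}+ND\sqrt{(1+\ell/m)T}.$$

*(b) If $\Lambda=e^B$, $e^B\ell/m\le\min\{D,\sqrt K\}$ and $T\ge\max\{K/N,(e^BD\log D/m)^2\}$, then, with absolute constants,*

$$\mathfrak R\asymp BD\sqrt{KNT}+BDN\sqrt T+DN\sqrt{e^B\ell T/m}.$$

*(c) If $B$ is fixed, $m\ge1$ and $K\ge D$, then for every $T$, $\mathfrak R$ is within a factor $e^{O(\sqrt{\log D})}$ of*

$$D\min\big\{NT,\ \sqrt{KNT}+N\sqrt{(1+\ell/m)T}+ND/m\big\}.$$

**Discussion.** In regime (a), longer lists reduce the preference term until $m$ reaches $\ell$. Beyond that they affect only constants. For example, take fixed $B$, $K=N=D^2$, oblivious menus and $T\ge(D\log D)^2$.

| Method | Average regret per user |
|---|---|
| MO-PQUCB, bound (1) | $O(D^{5/2}\sqrt{T\log T})$ |
| Separate sleeping bandits | $O(D^2\sqrt{T\log T})$ |
| Any algorithm without queries | $\Omega(D^{3/2}\sqrt T)$ |
| MO-PQMOSS, $m=1$ | $\Theta(D\sqrt{T\log D})$ |
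| MO-PQMOSS, $m\ge\lceil\log D\rceil$ | $\Theta(D\sqrt T)$ |

## 7 Conclusion

After a start-up period, the minimax regret has three parts: a shared cost for learning the arms, a per-user cost for the shift, and a per-user cost for the centered preference. Only the last depends on the list length. For a fixed preference range, lists of logarithmic length make it no larger than the cost of the shift.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- M. Blanchard and V. Goyal. Collaborative min-max regret in grouped multi-armed bandits. arXiv:2506.10313, 2025.
- L. Cao, M. Shi and N. B. Shroff. Provably efficient multi-objective bandit algorithms under preference-centric customization. arXiv:2502.13457, 2025.
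- L. Cao, M. Shi and N. B. Shroff. Provably efficient personalized multi-objective bandits with proactive conversational queries. arXiv:2606.08410, 2026.
- B. Hajek, S. Oh and J. Xu. Minimax-optimal inference from partial rankings. NeurIPS, 2014.
- J. Hendrickx, A. Olshevsky and V. Saligrama. Graph resistance and learning from pairwise comparisons. ICML, 2019.
- B. Huang, R. Zhou, L. F. Yang and S. Diggavi. On the optimal regret of collaborative personalized linear bandits. arXiv:2506.15943, 2025.
- M. Huber. A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*, 2017.
- R. Kleinberg, A. Niculescu-Mizil and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.
- Y. Li, Y. Wang and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
- A. Marcus, D. Spielman and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. FOCS, 2015.
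- L. Mendo. Estimating odds and log odds with guaranteed accuracy. arXiv:2404.17705, 2024.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- A. Saha and A. Gopalan. PAC battling bandits in the Plackett–Luce model. ALT, 2019.
- Z. Wang, X. Liu, S. Li and J. C. S. Lui. Efficient explorative key-term selection strategies for conversational contextual bandits. arXiv:2303.00315, 2023.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
- X. Zhang, H. Xie, H. Li and J. C. S. Lui. Conversational contextual bandit: Algorithm and application. WWW, 2020.

## A Limitations and Future Work

The constant-factor characterization concerns expected regret with oblivious menus. We do not claim that the logarithm in Theorem 1(ii) is optimal. The factor $e^{B/2}$ is shown to be necessary only for lists of length at most $D/2$. The rate for short horizons with $K<D$ remains open. We do not treat corrupted queries, and we report no experiments.

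## B Proof of Lemma 1

Write $k=k_t$ and $w_d=e^{\bar c(d)}\in[1,e^B]$.

**Step 1 (Independent edges).** Give each edge $e=(d,d')$ an infinite i.i.d. stack of labels, each equal to $d$ with probability $p_e=w_d/(w_d+w_{d'})$ and to $d'$ otherwise. Attach an independent $\mathrm{Exp}(1)$ time to each label. Different stacks are independent.

Generate each list after choosing the matching, as follows. Draw a provisional next entry from its PL law. If it lies on an edge of the matching whose endpoints are both unlisted, replace it by the next unused label of that edge. Given the past and the edge, the provisional entry and its replacement have the same law. So the joint law of lists and matchings is unchanged, and the record of each edge is an initial segment of its stack.

By Poisson thinning, the wins of $d$ and $d'$ in a stack form independent Poisson processes with rates $p_e$ and $1-p_e$. Defining $y_e$ from the full stacks, we get

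$$y_e=\bar c(d)-\bar c(d')+\xi_e,\qquad\xi_e=\log(\Gamma'_e/\Gamma_e),$$

where all $\Gamma_e,\Gamma'_e$ are independent $\mathrm{Gamma}(k,1)$ variables.

**Step 2 (Enough wins).** While neither endpoint of $e$ is listed, the next entry is one of them with probability at least $(w_d+w_{d'})/(De^B)$. Put $u=m_\tau(w_d+w_{d'})/(De^B)\le2$. An endpoint is listed in round $\tau$ with probability at least $1-e^{-u}\ge u/3$. Given this, $d$ comes first with probability $p_e$.

The matching containing $e$ is chosen with probability $1/6$. So a win of $d$ on $e$ is recorded with probability at least $m_\tau/(18De^B)$, independently across rounds. The expected number of wins by round $t$ is at least $2k$. By Chernoff's bound, there are fewer than $k$ with probability at most $e^{-k/4}$.

**Step 3 (Noise).** For $0<u\le1$, apply Markov's inequality to $\exp(\lambda(\Gamma'_e-e^u\Gamma_e))$ with $\lambda=(1-e^{-u})/2$. This gives

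$$\mathbb P(\xi_e>u)\le\big[(1-\lambda)(1+\lambda e^u)\big]^{-k}=\cosh(u/2)^{-2k}\le(1+u^2/4)^{-k}\le e^{-ku^2/5}.$$

Let $\mathcal E_t$ be the event that all win counts reach $k$ by round $t$ and all $|\xi_e|\le1$. A union bound gives $\mathbb P(\mathcal E_t^c)\le4D(e^{-k/4}+e^{-k/5})\le 8De^{-k/5}$.

Put $\tilde\xi_e=\xi_e1\{|\xi_e|\le1\}$. On $\mathcal E_t$ we have $\hat x_t-x=A^+\tilde\xi$, whose norm is at most $\sqrt{12D}$.

The $\tilde\xi_e$ are independent and symmetric, and $\mathbb P(|\tilde\xi_e|>u)\le2e^{-ku^2/5}$ for all $u>0$. Hence $\langle A^+\tilde\xi,v\rangle$ is sub-Gaussian with variance proxy $C/k$ for each unit vector $v$. Let

$$V=\max_{i:\mu_i\ne0}\frac{|\langle A^+\tilde\xi,\mu_i\rangle|}{\|\mu_i\|_2}\le\|A^+\tilde\xi\|_2,$$

with $V=0$ if all $\mu_i=0$. Take a union bound over the $K$ arms, or over a $1/2$-net of the sphere of size $5^D$. This gives $\mathbb P(V>C\sqrt{(\ell+z)/k})\le e^{-z}$. Set $X_t=(kV^2/C^2-\ell)_+$. ∎

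## C Proof of Lemma 2

**Step 1 (Rounds that are not good).** Let $t_1=De^B/m\ge1$. By (2), $k_t\ge t/(36t_1)-2$. For $t>t_0:=180t_1(L+\log D)$ we have $k_t\ge1$, and Lemma 1 gives

$$\sum_{t>t_0}\mathbb P(\mathcal E_t^c)\le12D\sum_{t>t_0}e^{-t/(180t_1)}\le Ce^{-L}t_1.$$

So $BD(T-|\mathcal G|)$ is at most $BDt_0\le C\Psi_L$, plus a nonnegative term of mean at most $Ce^{-L}\Psi_L$.

Whenever $k_t\ge1$, we have $M_t\ge D$. Then $mt\le2M_t$ and $k_t\ge M_t/(72De^B)$. Therefore $\alpha_t\le\alpha:=12\sqrt{e^B/m}$.

**Step 2 (Observed and expected reward mass).** Conditional expectations below are taken just after $a_\tau$ is selected. Let $s_\tau=\|r_\tau\|_1/D\in[0,1]$. Its conditional mean is $\sigma_\tau=\|\mu_{a_\tau}\|_1/D$. Put $\bar W_t=\sum_{\tau<t}\sigma_\tau$ and $z=L+\log T$.

By convexity, the conditional means of $e^{s_\tau}$ and $e^{-s_\tau}$ are at most $e^{2\sigma_\tau}$ and $e^{-\sigma_\tau/2}$. By Ville's inequality, with probability at least $1-2e^{-z}$,

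$$W_t\le2\bar W_t+z\quad\text{and}\quad\bar W_t\le2W_t+2z\qquad\text{for all }t.\tag{6}$$

In a good round,

$$\|\hat c_t\|_2\le\tfrac12B\sqrt D+\sqrt{12D}+B\sqrt D\le5B\sqrt D.\tag{7}$$

Thus $P^n\le6BDT$ always, and the failure of (6) contributes at most $12BDe^{-L}$ in expectation. Assume (6) from now on.

Call $t$ *late* if $W_t\ge2z$, and *early* otherwise. Then

$$\bar W_t\ge W_t/4\ \text{ and }\ \bar W_{t+1}\le4W_t\quad(t\text{ late}),\qquad\quad\sum_{t\text{ early}}\sigma_t\le\min\{T,6z+1\}\le C\sqrt{LT}.\tag{8}$$

**Step 3 (Error of the shift).** Consider the martingale differences

$$d_\tau=\frac1{\sqrt2}\Big(\frac{\langle c_\tau-\bar c,r_\tau\rangle}{BD},\ \frac{r_\tau-\mu_{a_\tau}}{\sqrt D}\Big)\in\mathbb R^{1+D}.$$

The first entry in the parentheses is at most $s_\tau$ in absolute value, and $\|r_\tau\|_2^2\le Ds_\tau$. Hence $\|d_\tau\|_2\le1$, and the conditional mean of $\|d_\tau\|_2^2$ is at most $\sigma_\tau$. Let $Y_t=\sum_{\tau<t}d_\tau$.

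Fix a good late round and put $e_t=\hat x_t-x$. Before clipping, the error of $\hat\theta_t$ equals

$$\frac1{DW_t}\sum_{\tau<t}\Big[\langle c_\tau-\bar c,r_\tau\rangle-\langle e_t,r_\tau-\mu_{a_\tau}\rangle-\langle e_t,\mu_{a_\tau}\rangle\Big].$$

The first two sums are at most $CBD\|Y_t\|_2$ in absolute value, because $\|e_t\|_2\le\sqrt{12D}$. For the third, use Lemma 1 and $\sum_{\tau<t}\|\mu_{a_\tau}\|_2\le\sum_{\tau<t}\sqrt{D\sigma_\tau}\le\sqrt{Dt\bar W_t}$. These bounds are pathwise, so they allow dependence between $e_t$ and the actions.

Clipping does not increase the error, and it caps the error at $B$. With (8), we obtain

$$|\hat\theta_t-\theta|\le CB\min\{1,\|Y_t\|_2/\bar W_t\}+C\alpha_t\sqrt{(\ell+X_t)/W_t}.$$

Apply Lemma 4 with parameter $T$, followed by (8) and (12). The minimum is at most $20\phi_T(W_t)+Z$, where $\mathbb EZ\le Ce^{-L}/\sqrt T$.

Next let $X'_t=\sqrt{(X_t-L)_+}\,e^{(X_t-L)_+/2}$. The tail bound on $X_t$ gives $\mathbb EX'_t\le Ce^{-L}$. We claim that

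$$\sqrt{X_t/W_t}\le\phi_T(W_t)+X'_t/\sqrt T.$$

This is immediate if $X_t\le L+\log(T/W_t)$. Otherwise $W_t^{-1/2}\le T^{-1/2}e^{(X_t-L)/2}$, and the claim follows from $\sqrt{X_t}\le\sqrt L+\sqrt{X_t-L}$.

Consequently, for a large enough absolute constant $C_\star$,

$$|\hat\theta_t-\theta|\le\beta_t+\zeta_t,\qquad\zeta_t=C\big(BZ+\alpha X'_t/\sqrt T\big).$$

Hence $(\theta-\theta_t^+)_+\le\zeta_t$ and $(\theta_t^+-\theta)_+\le2\beta_t+\zeta_t$.

**Step 4 (Summation).** In a good round, the shift contributes $(\theta-\theta_t^+)(\|\mu_{a_t^*}\|_1-D\sigma_t)$ to the preference error. By Lemma 1,

$$\langle\bar c-\hat c_t,\mu_{a_t^*}-\mu_{a_t}\rangle\le CD\alpha\frac{\sqrt{\ell+L}+X'_t}{\sqrt t}+D(\theta-\theta_t^+)_++D\sigma_t(\theta_t^+-\theta)_+.$$

In early rounds $\theta_t^+=B$, so by (8) the last two terms sum to at most $CBD\sqrt{LT}$. For late rounds, (8) and (12) give

$$\sum_{t\text{ late}}\sigma_t\phi_T(W_t)\le4\sum_{t\text{ late}}\sigma_t\phi_T(\bar W_{t+1})\le4\int_0^T\phi_T\le C\sqrt{LT}.$$

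In the same way, $\sum_{t\text{ late}}\sigma_t/\sqrt{W_t}\le4\sqrt T$. So the sum of $D\sigma_t\beta_t$ over good late rounds is at most $C\Psi_L$. The terms $CD\alpha\sqrt{(\ell+L)/t}$ also sum to at most $C\Psi_L$.

The remaining terms are nonnegative multiples of $Z$ and the $X'_t$. Their total mean is at most $Ce^{-L}D(B+\alpha)\sqrt T\le Ce^{-L}\Psi_L$. ∎

## D Proof of Theorem 1

**Step 1 (One pull).** Represent the successive rewards of each arm by an i.i.d. sequence. Apply Lemma 4 to the increments $(r-\mu_i)/\sqrt D$, with $\sigma_j=1$ and $H=NT/K$. Since $\|\hat r_i-\mu_i\|_2\le\sqrt D$, we get, whenever $N_i\ge1$,

$$\frac{\|\hat r_i-\mu_i\|_2}{\sqrt D}\le5\phi_H(N_i)+Z_i\min\{1,H^2/N_i^2\},\qquad\mathbb EZ_i\le\frac{Ce^{-L}}{\sqrt H}.$$

Suppose $a$ is selected by (5) in a good round. Its index is at least that of the optimal arm $a^*$. By (7),

$$\langle\hat c_{n,t},\mu_{a^*}-\mu_a\rangle\le50BD\,\phi_H(N_a)+5BD\big(Z_{a^*}+Z_a\min\{1,H^2/N_a^2\}\big).$$

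If $a$ is instead being pulled for the first time, the left side is at most $5BD$.

**Step 2 (Summation).** It follows that $R^n(T)\le P^n+U^n+\Xi^n$. Here $U^n$ collects the terms $50BD\phi_H(N_a)$ and the first pulls, and $\Xi^n\ge0$ collects the terms involving the $Z_i$.

Consider any set of at most $q$ pulls. It contains at most $\min\{K,q\}\le\sqrt{Kq}$ first pulls. Its other pulls of a given arm occur at distinct positive values of $N_i$. Since $\phi_H$ is non-increasing, its integral is concave, so their widths sum to at most $K\int_0^{q/K}\phi_H$. Apply (12) with $q=NT$ and with $q=T$:

$$\sum_nU^n\le CBD\sqrt{KNTL},\qquad U^n\le CBD\sqrt{KT(L+\log N)}.$$

Since $\sum_{s\ge1}\min\{1,H^2/s^2\}\le2H$, we also have

$$\Xi:=\sum_n\Xi^n\le5BD\Big(\sum_{n,t}Z_{a^*_{n,t}}+2H\sum_iZ_i\Big).$$

**Step 3 (Oblivious menus).** The arms $a^*_{n,t}$ are deterministic. So $\mathbb E\Xi\le CBD\,NT/\sqrt H=CBD\sqrt{KNT}$. Lemma 2 with $L=1$ gives (i).

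**Step 4 (Adaptive menus).** Use $Z_{a^*_{n,t}}\le\sum_iZ_i$. Then

$$\mathbb E\Xi\le CKe^{-L}BD\sqrt{KNT}\le C\rho BD\sqrt{KT}.$$

By Markov's inequality, $\Xi\le CBD\sqrt{KT}$ with probability at least $1-\rho/2$. By Lemma 2 and Markov's inequality, $P^n\le C\Psi_L$ for all $n$, except with probability $Ne^{-L}\le\rho/2$. Since $\log N\le L$, (ii) follows. ∎

## E Proof of Theorem 2

It suffices to prove each of the three terms separately.

**Step 1 (Arms).** Let $c_{n,t}=B\mathbf 1$, and let each reward be $\mathbf 1$ times a Bernoulli variable. The lists carry no information. This is a $K$-armed Bernoulli bandit with $NT$ pulls, scaled by $BD$. Such a bandit has minimax pseudo-regret at least $\kappa\min\{NT,\sqrt{KNT}\}$ (Auer et al., 2002, Theorem 5.1 and its proof).

In all remaining constructions, rewards are deterministic and users have independent priors. A single-user learner can then simulate the other users. The Bayes regret is therefore at least $N$ times the optimal single-user Bayes regret, and we take $N=1$.

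**Step 2 (Shift).** Take disjoint sets $S,S'\subseteq[D]$ of size $h=\lfloor D/2\rfloor$. Arm 1 has reward $\mathbf 1_S$, and every other arm has reward $\frac12\mathbf 1_{S'}$. Let $\zeta=\pm1/(16\sqrt T)$ with equal probability.

On $S$, all preference coordinates equal $B$ times one $\mathrm{Ber}(\frac14+\zeta)$ variable. Off $S$, they equal $B$ times one $\mathrm{Ber}(\frac12+\zeta)$ variable. The two mean preference vectors differ by a multiple of $\mathbf 1$, so the lists have the same law under both signs.

The advantage of arm 1 is $Bh\zeta/2$. Each utility observation contributes KL divergence at most $32\zeta^2=1/(8T)$. By Pinsker's inequality, the two histories are within total variation $1/4$. The Bayes regret is therefore at least $\frac38T\cdot Bh|\zeta|/2\ge\kappa BD\sqrt T$.

**Step 3 (A family of preference laws).** For $v$ with entries in $[-\frac12,\frac12]$ and $U\sim\mathrm{Unif}[0,1]$, let

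$$c=U\mathbf 1+U(1-U)v.\tag{9}$$

Its entries lie in $[0,1]$, and its mean is $\frac12\mathbf 1+v/6$. For the reward $\mathbf 1_S$, the normalized utility is $g/|S|=U+\delta U(1-U)$, where $\delta$ is the average of $v$ on $S$.

The law $F_\delta$ of this variable has density $f_\delta(u)=((1+\delta)^2-4\delta u)^{-1/2}$ on $[0,1]$. We have $1/f_\delta\in[1-|\delta|,1+|\delta|]$, and $f_\delta$ is uniformly Lipschitz in $\delta\in[-\frac12,\frac12]$. Bounding KL by $\chi^2$ gives

$$|f_\delta-1|\le2|\delta|,\qquad\mathrm{KL}(F_\delta\|F_{\delta'})\le C(\delta-\delta')^2.\tag{10}$$

**Step 4 (Instances for the centered preference).** Let

$$h=\max\{1,\lfloor D/8\rfloor\},\qquad J=[2h],\qquad K'=\max\big\{2,\min\{K,\lfloor e^{h/16}\rfloor\}\big\}.$$

Then $\log K'\ge\kappa\ell$ and $\sqrt{K'}\ge\kappa\min\{D,\sqrt K\}$. There are $b_1,\dots,b_{K'}\in\{\pm1\}^h$ whose correlations $\gamma_{ij}=\langle b_i,b_j\rangle/h$ satisfy

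$$\gamma_{ij}\le\tfrac12,\qquad\gamma_{ij}^2\le18\log K'/h\qquad(i\ne j).$$

For $h\le11$ we have $K'=2$, and $b_2=-b_1$ works. For $h\ge12$, choose the vectors uniformly at random. By Hoeffding's inequality and a union bound, with positive probability all pairs satisfy $\gamma_{ij}^2\le4\log K'/h\le1/4$.

Arm $i\le K'$ has reward $\mathbf 1_{S_i}$, where $S_i\subset J$ is the set of the $h$ positive entries of $(b_i,-b_i)$. Other arms have reward zero. Fix $\epsilon\in(0,\frac12]$. Under hypothesis $j$, preferences equal $B$ off $J$, and on $J$ they follow (9) with $v=\epsilon(b_j,-b_j)$.

Arm $i\le K'$ then has normalized utility law $F_{\epsilon\gamma_{ij}}$. Every arm other than $j$ has gap at least $h\epsilon/12$.

**Step 5 (Two changes of measure).** Let $P_j$ be the law of the history under hypothesis $j$. Let $Q_j$ be the law when pulls of arm $j$ return $F_0$ instead, with all else unchanged. Let $Q_0$ be the law for $\epsilon=0$.

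The ratio $dQ_j/dQ_0$ is a product of factors $1+\psi$, one for each pull and each list entry. Under $Q_0$, each $\psi$ has conditional mean zero.

- For a pull, (10) gives $|\psi|\le1$ and $\psi^2\le C\epsilon^2\log K'/h$.
- For a list entry $d$ with conditional law $\pi$ under $Q_0$, the factor is $e^{\eta_d}/\mathbb E_\pi e^\eta$. Here $|\eta_d|\le\epsilon/6$, and $\eta$ vanishes off $J$. So $|\psi|\le1$ and $\mathbb E_\pi\psi^2\le C\,\mathbb E_\pi(e^\eta-1)^2\le C\epsilon^2\pi(J)$.

If $\Lambda=e^B$, then $|J|\le D/4$, and at least $D/4$ objectives of weight $e^B$ remain unlisted. Objectives in $J$ have weight $e^{1/2}$ under $Q_0$. Thus $\pi(J)\le2/\Lambda$, which also holds trivially when $\Lambda=1$.

Conditionally, $\mathbb E(1+\psi)^3\le1+4\mathbb E\psi^2$. Iterating gives

$$\mathbb E_{Q_0}(dQ_j/dQ_0)^3\le\exp\big(C\epsilon^2T(m/\Lambda+\log K'/h)\big).$$

Choose $\epsilon^2=\kappa T^{-1}\min\{\Lambda\ell/m,D,\sqrt K,T\}$. For small $\kappa$, the right side is at most $\sqrt{K'}$.

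Let $\omega_j$ be the fraction of rounds in which arm $j$ is pulled. Hölder's inequality gives $\mathbb E_{Q_j}\omega_j\le K'^{1/6}(\mathbb E_{Q_0}\omega_j)^{2/3}$. By concavity and $\sum_j\omega_j\le1$,

$$\frac1{K'}\sum_j\mathbb E_{Q_j}\omega_j\le K'^{-1/2}\le0.71.$$

The chain rule and (10) give $\mathrm{KL}(Q_j\|P_j)\le C\epsilon^2T\,\mathbb E_{Q_j}\omega_j$. Its average over $j$ is at most $C\epsilon^2T/\sqrt{K'}\le0.02$ for small $\kappa$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E_{P_j}\omega_j$ is at most $0.81$. The Bayes regret is at least $0.19\,Th\epsilon/12$, which gives the third term. ∎

## F Proof of Theorem 3

As before, take $N=1$. Put $k=\lceil\sqrt{\log D}\rceil$, $\lambda=e^{-2k}/4$ and $M_0=\lambda D/8$.

If $D$ is below an absolute constant, or if $m>M_0$, then $D/m\le Ce^{2k}$. The second term of Theorem 2 then proves the claim. So assume that $D$ is large and $m\le M_0$. We consider only the first

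$$T_0=\min\{T,\lfloor M_0/m\rfloor\}\ge\kappa e^{-2k}\min\{T,D/m\}$$

rounds.

**Step 1 (Matching moments).** Put mass $2^{1-k}\binom ks$ at the point $1.6+s/(10k)$, for $0\le s\le k$. The even and the odd values of $s$ give two probability measures. By the mean value theorem for finite differences, their integrals of a smooth function $f$ differ by $\pm2^{1-k}(10k)^{-k}f^{(k)}(u)$ for some $u\in[1.6,1.7]$.

Their moments below order $k$ therefore agree. Their means of $\log w$ differ by

$$\Delta\ge2^{1-k}(17k)^{-k}(k-1)!\ge e^{-Ck}.$$

Call the measures $\nu_0$ and $\nu_1$, where $\nu_1$ has the larger mean logarithm.

**Step 2 (Instances).** Let $D'\in(D/2,D]$ be a power of two, and let $K'=D'-1$. The nonconstant rows of a Sylvester–Hadamard matrix give sets $S_1,\dots,S_{K'}$ of size $D'/2$, with pairwise intersections of size $D'/4$. Arm $i\le K'$ has reward $\mathbf 1_{S_i}$. Other arms have reward zero.

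Under hypothesis $j$, draw independent weights $w_d\sim\nu_1$ for $d\in S_j$ and $w_d\sim\nu_0$ otherwise. Use (9) with $v_d=6(\log w_d-\frac12)\in[-\frac12,\frac12]$, so that $\bar c(d)=\log w_d$. Under hypothesis $0$, all weights come from $\nu_0$.

Let $\delta_i$ be the average of $v$ on $S_i$. Let $\bar\delta$ be the mean of $6(\log w-\frac12)$ under $(\nu_0+\nu_1)/2$. Under hypothesis $j\ge1$, we have $\mathbb E\delta_i=\bar\delta+3\Delta\,1\{i=j\}$.

By Hoeffding's inequality, $\eta=\max_i|\delta_i-\mathbb E\delta_i|$ satisfies $\mathbb E\eta^2\le C\log D/D$. For large $D$, it follows that $\eta\le\Delta$ with probability at least $3/4$. On that event, every arm other than $j$ has gap at least $D\Delta/24$.

**Step 3 (The lists are nearly uninformative).** Run independent Poisson processes with rates $w_d$. Generate the lists in succession, writing each label at its first arrival after the current list begins. Given the weights, this produces independent PL lists.

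At most $M_0\le D/2$ entries are needed, and each arrives at rate at least $D/2$. The total time $\tau$ thus satisfies $\mathbb Ee^{D\tau/4}\le2^{M_0}$. Hence $\mathbb P(\tau>\lambda)\le2^{M_0}e^{-2M_0}\le e^{-M_0}$.

Given their counts, the processes on $[0,\lambda]$ have a law that does not depend on the weights. The counts are independent Poisson mixtures. Expanding the exponential and using the matched moments,

$$\sum_{q\ge0}\Big|\int e^{-\lambda w}\frac{(\lambda w)^q}{q!}\,d(\nu_1-\nu_0)\Big|\le\sum_{q+s\ge k}\frac{(2\lambda)^{q+s}}{q!\,s!}=\sum_{u\ge k}\frac{(4\lambda)^u}{u!}\le e^{-2k^2}\le D^{-2}.$$

So the laws of the lists under hypotheses $j$ and $0$ are within total variation $1/D+2e^{-M_0}\le2/D$.

**Step 4 (Utilities do not help).** Let $P_j$ be the joint law of the weights and the history. Let $Q_j$ be the law when each arm $i\le K'$ returns normalized utility from $F_{\bar\delta}$ instead.

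Under every $Q_j$, including $Q_0$, the actions are the same randomized function of the lists. Let $\omega_j$ be the fraction of the $T_0$ rounds in which $j$ is pulled. Step 3 gives

$$\frac1{K'}\sum_j\mathbb E_{Q_j}\omega_j\le\frac1{K'}+\frac2D\le\frac CD.\tag{11}$$

The chain rule and (10) give $\mathrm{KL}(Q_j\|P_j)\le CT_0(\mathbb E\eta^2+\mathbb E_{Q_j}\omega_j)$. By (11) and $T_0\le M_0$, its average over $j$ is at most $Ce^{-2k}\log D$. This tends to zero as $D$ grows.

By Pinsker's inequality, the average of $\mathbb E_{P_j}\omega_j$ is at most $1/4$ for large $D$. With Step 2, the Bayes regret is at least $\frac12T_0D\Delta/24$. ∎

## G Proof of Corollary 1

In (a) and (b), the condition on $T$ makes the start-up term of Theorem 1(i) at most a constant times $BDN\sqrt T$. In (a), this constant depends on $B$. This gives the upper bounds.

For the lower bounds, apply Theorem 2 with $NT\ge K$. In (a), we have $\ell/m\le\min\{D,\sqrt K\}$ and $T\ge\kappa\ell/m$. In (b), we have $e^B\ell/m\le\min\{D,\sqrt K\}$ by assumption, and $T\ge\kappa e^B\ell/m$.

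For (c), combine Theorem 1(i) with $R(T)\le BDNT$ for the upper bound. For the lower bound, average Theorems 2 and 3, and use $\sum_j\min\{u,v_j\}\ge\min\{u,\sum_jv_j\}$ for nonnegative numbers. ∎

## H Auxiliary Lemmas

**Lemma 3.** *For every $D\ge2$ there is a loopless multigraph on $[D]$ with at most $2D$ edges, split into six possibly empty matchings, such that $\|Av\|_2^2\ge\|v\|_2^2/6$ for all $v\perp\mathbf 1$.*

*Proof.* Marcus et al. (2015, Theorem 1.1) show that, for every $q$, some union of three perfect matchings between two sets of size $q$ has all nontrivial adjacency eigenvalues at most $2\sqrt2$ in absolute value. Its Laplacian gap is at least $3-2\sqrt2>1/6$. Take $q=\lceil D/2\rceil$, which gives $3q\le2D$ edges. This settles even $D$.

For odd $D$, merge two vertices on the same side, and put each of the three edges of one of them in a new matching. A vector $v\perp\mathbf 1$ lifts to a vector $\tilde v$ on the original graph by repeating one coordinate. Then

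$$\|Av\|_2^2\ge\tfrac16\min_a\|\tilde v-a\mathbf 1\|_2^2\ge\tfrac16\|v\|_2^2.\qquad∎$$

The width $\phi_H$ is non-increasing because $L\ge1$. The triangle inequality for the logarithm gives

$$\phi_H(w/4)\le4\phi_H(w),\qquad\int_0^w\phi_H\le w\,\phi_H(w)\int_0^1\sqrt{\frac{1+\log(1/s)}{s}}\,ds\le C\sqrt{w\big(L+|\log(w/H)|\big)}.\tag{12}$$

**Lemma 4.** *Let $d_1,d_2,\dots$ be martingale differences in a Euclidean space, with $\|d_j\|_2\le1$ and $\mathbb E_{j-1}\|d_j\|_2^2\le\sigma_j$, where $\sigma_j$ is predictable. Put $V_j=\sum_{i\le j}\sigma_i$. For every $H>0$ there is a random variable $Z\ge0$ with $\mathbb EZ\le Ce^{-L}/\sqrt H$ such that, whenever $V_j>0$,*

$$\min\Big\{1,\frac{\|\sum_{i\le j}d_i\|_2}{V_j}\Big\}\le5\phi_H(V_j)+Z\min\Big\{1,\frac{H^2}{V_j^2}\Big\}.$$

*Proof.* We use the Bernstein form of Pinelis (1994, Theorem 3.4). It concerns a Hilbert-space martingale whose increments have norm at most 1 and conditional second moments summing to at most $w$. The probability that its norm ever reaches $u$ is at most $2\exp(-u^2/(2w+2u/3))$.

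For $q\in\mathbb Z$, put $w=2^qH$. Let $\varepsilon_q$ be the supremum of the left side over all $j$ with $V_j\in(w/2,w]$, or zero if there is no such $j$. Apply the inequality to the increments $d_j1\{V_j\le w\}$ at level $uw/2$. For $u\le1$ this gives

$$\mathbb P(\varepsilon_q>u)\le2e^{-u^2w/10}.$$

The same bound is trivial for $u>1$.

Let $Z_q=(\varepsilon_q-5\phi_H(w))_+$. Then $\mathbb P(Z_q>v)\le2e^{-L}4^{-|q|}e^{-v^2w/10}$, so

$$\mathbb EZ_q\le Ce^{-L}4^{-|q|}2^{-q/2}/\sqrt H.$$

The variable $Z=\sum_q\max\{1,4^q\}Z_q$ has both required properties. ∎
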